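# Inapproximability of lower-bounded k-median with nearest assignment, tight for small violations

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Wu et al. for lower-bounded $k$-median starts from a solution in which every client uses a nearest open facility and every open facility meets an $\alpha$ fraction of the lower bound $B$. This solution costs at most $3.25\frac{1+\alpha}{1-\alpha}$ times the optimum. We prove that, with nearest assignment, every ratio below $\frac{1+\alpha}{1-\alpha}$ is NP-hard. This holds even in Euclidean space of unbounded dimension, and even when the optimum must also use nearest assignment. For $\alpha\ge 0.95$, local search matches the bound up to a factor $1+\epsilon$. If no violation is allowed, the approximation threshold with nearest assignment is exactly $2B-1$ for every fixed $B\ge18$, unless P = NP.

**Keywords** hardness of approximation, lower-bounded $k$-median, nearest assignment, local search

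## 1 Introduction

The $k$-median problem asks for at most $k$ facilities that minimize the total distance from the clients to their nearest open facilities. It is NP-hard to approximate within any constant below $1+2/e$ [1], and a recent preprint attains $1+2/e+\epsilon$ [2]. Applications such as anonymization also need every cluster to be large. For facility location, this constraint was introduced by Karger and Minkoff [3] and Guha et al. [4], who gave bi-criteria algorithms. Svitkina [5] removed the violation, and Ahmadian and Swamy [6] lowered the ratio to 82.6. Constant ratios carry over to the $k$-median objective [7, 8].

**Definition 1** (Lower-bounded $k$-median problem (LBK))**.** An instance has a set $\mathcal C$ of $n$ clients, a set $\mathcal F$ of facilities, a metric $d$, and positive integers $k$ and $B\le n$. A solution is a set $F\subseteq\mathcal F$ with $|F|\le k$ and a map $\phi:\mathcal C\to F$. Its cost is $\sum_j d(j,\phi(j))$. It has *quota* $b$ if every facility of $F$ receives at least $b$ clients. It is *feasible* if it has quota $B$, and *$\alpha$-covered* if it has quota $\lceil\alpha B\rceil$. The least cost of a feasible solution is OPT.

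**Definition 2** (Nearest solution)**.** A solution is *nearest* if $d(j,\phi(j))=d(j,F)$ for every client $j$. Ties may be broken in any way.

In a nearest solution, no client prefers another open facility. A feasible one always exists, since a single facility can serve everyone.

Wu et al. [8] gave a $(516+\epsilon)$-approximation for LBK in two steps. The first step [8, Theorem 2] (see also [9]) computes an $\alpha$-covered solution of cost at most $3.25\frac{1+\alpha}{1-\alpha}\mathrm{OPT}$, and this solution is nearest. The second step gives up nearest assignment to reach the full bound $B$. We ask how far the first step can be improved while its output remains nearest.

Armon [10] studied nearest solutions for the min-max objective and obtained a 9-approximation. As we recall, that paper also gives a $2B$-approximation for the sum objective without opening costs or a bound $k$. For LBK, with or without nearest assignment, we know of no earlier hardness factor above $1+2/e$.

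For $1\le b\le B$, put
$$\rho=\frac{B+b-1}{B-b+1}.$$

**Theorem 1.** Fix integers $2\le b\le B$ and $\epsilon>0$. Given an LBK instance with lower bound $B$ and a number $Z$, it is NP-hard to distinguish the following cases:

- some feasible nearest solution costs at most $Z$;
- every nearest solution with quota $b$ costs more than $(\rho-\epsilon)Z$.

This holds in Euclidean space of unbounded dimension, and even if $k>n$.

**Theorem 2.** Fix $\epsilon>0$. There is a polynomial-time algorithm that, given an LBK instance and $1\le b\le B$, returns a nearest solution with quota $b$ and cost at most $(1+\epsilon)(\rho+2)\mathrm{OPT}$. If $\rho\ge35$ or $k>n/b$, the cost is at most $(1+\epsilon)\rho\,\mathrm{OPT}$.

By the *threshold* we mean the infimum of the ratios achievable in polynomial time, measured against the best feasible nearest solution.

**Corollary 1.** Assume P ≠ NP.

1. For fixed $\alpha\in(0,1)$, the threshold for finding $\alpha$-covered nearest solutions lies between $\frac{1+\alpha}{1-\alpha}$ and $\frac{1+\alpha}{1-\alpha}+2$. It equals $\frac{1+\alpha}{1-\alpha}$ if $\alpha\ge0.95$ or if there is no bound $k$.
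2. For fixed $B\ge2$, the threshold for finding feasible nearest solutions lies between $2B-1$ and $2B+1$. It equals $2B-1$ if $B\ge18$ or if there is no bound $k$.

Thus, for nearest solutions, the factor $\frac{1+\alpha}{1-\alpha}$ of [8] is unavoidable, and the factor 3.25 can be removed when $\alpha\ge0.95$. At the value $\alpha=2/3$ used in [8], the ratio there is 16.25 and the threshold lies between 5 and 7.

LBK with arbitrary assignment has a 4.676-approximation in time $2^k\mathrm{poly}(n)$ [11]. Such running times do not help with nearest assignment.

**Theorem 3.** Fix $\epsilon>0$ and let $B$ be part of the input. The best feasible nearest solution cannot be approximated within $n^{1-\epsilon}$ in polynomial time unless P = NP, nor in FPT time with parameter $k$ unless FPT = W[1]. This holds in Euclidean space of unbounded dimension.

These lower bounds do not apply to arbitrary assignments, so they do not bound the constant 516 itself. They show that any constant ratio requires leaving nearest assignment, as the second step of [8] does.

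For the lower bounds, we let tiny displacements of facilities encode a labeling. Inconsistent labels draw clients away from almost all outlying facilities, which must then close. For the upper bound, we use the opening costs of Ahmadian and Swamy, whose analysis [6, Lemma 3.3] already gives $\frac{1+\alpha}{1-\alpha}$ when there is no bound $k$. The new part of Theorem 2 is that the bound $k$ causes no loss once $\rho\ge35$.

Throughout, we write $t=b-1$, $m=B-t$ and $\lambda=2t/m$, so that $\rho=1+\lambda$.

## 2 The lower bound

The value $\rho$ already appears on a line. Put a facility and $2B$ clients at 0, put $m$ clients at $1-\gamma$, and put a facility and $t$ clients at 2. With $k=2$ we have $\mathrm{OPT}\le m(1+\gamma)$. A nearest solution with quota $b$ cannot open both facilities, so it costs at least $m(1-\gamma)+2t$. As $\gamma\to0$, the ratio tends to $\rho$. This example has no cheap nearest solution at all. We now show that the same loss occurs when one exists.

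### 2.1 Phase I: tests from label cover

A *label cover* instance consists of a bipartite graph $(U,V,E)$, label sets $[R]$ for $U$ and $\Sigma$ for $V$, and a map $g_{uv}:\Sigma\to[R]$ for each edge. All vertices of $U$ have the same positive degree. An edge is satisfied if $g_{uv}$ sends the label of $v$ to that of $u$. The *value* is the largest fraction of edges that can be satisfied simultaneously.

**Theorem 4** ([12–14])**.** For every $\eta>0$, there are constant-size label sets for which it is NP-hard to distinguish value 1 from value at most $\eta$.

A *probe* is a pair $(u,a)\in U\times[R]$. A pair $(v,\sigma)\in V\times\Sigma$ *hits* this probe if $uv\in E$ and $g_{uv}(\sigma)=a$. A *test* is a tuple of probes, and it is hit when one of its probes is hit. A labeling $\psi:V\to\Sigma$ hits whatever the pairs $(v,\psi(v))$ hit. Using disagreement among projected labels is an idea from hardness proofs for set cover [14].

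Fix $\delta\le1/4$ with $1/\delta$ an integer, and take $\eta=\delta^2/2$. By adding unused labels, assume $R\ge1/\delta$. Let $\tau=\lfloor\delta R\rfloor\ge\delta R/2$, and let $\mathcal T$ be the set of all $\tau$-tuples of probes. It has polynomial size.

**Lemma 1.** If the value is 1, some labeling hits at most a $\delta$ fraction of $\mathcal T$. If the value is at most $\eta$, every labeling hits at least a $1-\delta$ fraction of $\mathcal T$.

*Proof.* For a labeling, let $L_u\ge1$ be the number of probes $(u,\cdot)$ that it hits. A satisfying labeling has $L_u=1$ for all $u$, so it hits at most a $\tau/R\le\delta$ fraction of the tests.

For any labeling, giving $u$ its most frequent projected label satisfies at least a $1/L_u$ fraction of its edges. If the value is at most $\eta$, convexity gives
$$\eta\ge\mathbb E_u[1/L_u]\ge1/\mathbb E_u[L_u].$$
Hence at least a $1/(\eta R)$ fraction of the probes is hit. The fraction of tests missed is at most $e^{-\tau/(\eta R)}\le e^{-1/\delta}\le\delta$. ∎

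### 2.2 Phase II: placing the points

The construction takes a label cover instance, an integer $H\ge B$, and a set of *outposts*. Each outpost has clients of two kinds, *residents* and *voters*, and each voter carries a test. Let $M\ge1$ be the total number of voters, and put $\theta=\delta/(|V|HM)$. Then $\theta^2M\le\delta\theta\le\delta^2$.

Take orthonormal vectors $e_0$, $e_s$, $e_v$ and $e_x$, where $s$ ranges over the outposts, $v$ over $V$, and $x$ over the voters.

- Outpost $s$ is a facility at $2e_s+\delta e_0$. Its residents lie at the same point.
- A voter $x$ of $s$ lies at $e_s+\delta e_x$.
- Each $v\in V$ has $H$ clients, called *anchors*, at $\delta e_v$.
- Each pair $(v,\sigma)$ is a *label facility* at $\delta e_v+\theta\sum_x\chi_{v,\sigma}(x)e_x$. Here $\chi_{v,\sigma}(x)=1$ if $(v,\sigma)$ hits the test of $x$, and $\chi_{v,\sigma}(x)=-1$ otherwise.

The squared distances are as follows.

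| Client | Outpost $s$ | Another outpost | Label facility $(v,\sigma)$ |
|---|---|---|---|
| Voter $x$ of $s$ | $1+2\delta^2$ | $5+2\delta^2$ | $1+2\delta^2+\theta^2M-2\delta\theta\chi_{v,\sigma}(x)$ |
| Resident of $s$ | $0$ | $8$ | $4+2\delta^2+\theta^2M$ |
| Anchor of $v$ | $4+2\delta^2$ | $4+2\delta^2$ | $\theta^2M$ |
| Anchor of $v'\ne v$ | $4+2\delta^2$ | $4+2\delta^2$ | $2\delta^2+\theta^2M$ |

**Lemma 2.** If some $v$ has no open label facility, the cost is at least $\delta H$. Otherwise, every nearest assignment has the following properties.

1. The anchors of each $v$ use facilities $(v,\cdot)$, and all anchors together pay at most $\delta$.
2. An open outpost receives exactly its residents and those of its voters whose tests are hit by no open label facility.
3. Each voter pays between 1 and $1+\delta$. Each resident of a closed outpost pays between 2 and 3.

*Proof.* The first claim and property 1 follow from the last two rows and $|V|H\theta\sqrt M\le\delta$.

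Every client that does not belong to outpost $s$ is strictly closer to every label facility than to $s$. Since $\theta^2M\le\delta\theta$, a voter of $s$ strictly prefers $(v,\sigma)$ to $s$ when $\chi_{v,\sigma}(x)=1$, and strictly prefers $s$ otherwise. This gives property 2.

The squared cost of a voter lies in $[1,1+5\delta^2]$, and $1+5\delta^2\le(1+\delta)^2$. That of a resident of a closed outpost lies in $[4,4+3\delta^2]$. This gives property 3. ∎

All coordinates are rational. If rational distances are required, round them up to multiples of a sufficiently small inverse-polynomial unit. This preserves the triangle inequality and the strict comparisons above.

### 2.3 Phase III: the gap

*Proof of Theorem 1.* Let $N=|\mathcal T|$ and $H=2BN/\delta$. For each test, create one outpost with $t$ residents and $m$ voters, all carrying that test. Take $k>n$.

Suppose the value is 1. Open the label facilities of the labeling from Lemma 1, and all outposts whose tests it misses. By Lemma 2, each open label facility receives at least $H\ge B$ clients, and each open outpost receives $t+m=B$. So this nearest solution is feasible. At most $\delta N$ outposts are closed, and the cost is at most
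$$Z=N\big(m+\delta(m+3t+1)\big).$$

Suppose the value is at most $\eta$, and consider a nearest solution with quota $b$. If some $v$ has no open label facility, the cost is at least $2BN\ge N(m+2t)$. Otherwise the open label facilities contain a labeling, which hits at least $(1-\delta)N$ tests. An outpost whose test is hit would receive only $t<b$ clients, so it is closed. In both cases the cost is at least
$$N\big(m+2(1-\delta)t\big).$$
As $\delta\to0$, the ratio of this bound to $Z$ tends to $(m+2t)/m=\rho$. ∎

*Proof of Theorem 3.* We reduce from $\kappa$-Clique, which is NP-hard and W[1]-hard [15]. Let the graph have vertex set $[R]$ and at least one edge, with $2\le\kappa\le R$. Put $U=[\kappa]$, and let $V$ be the set of pairs $u<u'$, each adjacent to its two members. A label in $\Sigma$ is an ordered pair of adjacent vertices, and its two projections are its coordinates. There is a $\kappa$-clique exactly when some labeling hits only one probe $(u,\cdot)$ for every $u$.

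Take $\delta=1/4$, $B=R^c$ for an integer constant $c\ge2$, $H=4B$, and $k=|U|+|V|$. For each $u$, create an outpost with $B-R+1$ residents and $R$ voters, one for each probe $(u,a)$.

If there is a clique, open its label facilities and all outposts. Each outpost loses exactly one voter, so the solution is feasible. It costs at most $2\kappa R$.

If there is no clique, consider a feasible nearest solution. If some $v$ has no open label facility, the cost is at least $\delta H=B$. Otherwise some outpost loses two voters and must be closed, at cost at least $2(B-R+1)\ge B$.

The gap is at least $R^{c-2}/2$, while $n\le4R^{c+2}$. For $c$ large in terms of $\epsilon$ and all large $R$, the gap exceeds $n^{1-\epsilon}$. The reduction takes polynomial time, and $k$ depends only on $\kappa$. ∎

## 3 The matching algorithm

This section proves Theorem 2. Phase I gives the algorithm, and Phase II proves the ratio $\rho+2$ by known arguments. Phases III and IV remove the additive 2 when $\lambda\ge34$. We assume $\epsilon\le1$ and scale the distances to integers.

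### 3.1 Phase I: local search

For a facility $i$, let $T_i$ be its $b$ nearest clients, and let $r_i$ be their largest distance from $i$. Following [6], up to rounding, put $f_i=2tr_i$. For nonempty $F$, define
$$\Gamma(F)=\sum_jd(j,F),\qquad\Phi(F)=\Gamma(F)+\sum_{i\in F}f_i.$$
Assign each client to its nearest facility in $F$, breaking ties by a fixed order. Let $N_i$ be the set of clients assigned to $i$.

**Lemma 3** (cf. [3, 4, 6])**.** If $|N_i|\le t$, then $F\ne\{i\}$ and $\Phi(F\setminus\{i\})\le\Phi(F)$.

*Proof.* Some client of $T_i$ is assigned to another facility $i'$, so $d(i,i')\le2r_i$. Moving $N_i$ to $i'$ adds at most $2tr_i=f_i$. ∎

Let $p=\lceil2/\epsilon\rceil$ and $\zeta=\epsilon/(6n^2)$. A *move* closes at most $p$ facilities and opens at most $p$, leaving between 1 and $k$ open. Start with one facility and repeat two steps:

1. While some open facility has at most $t$ clients, close it.
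2. Make a move that takes $\Phi$ below $1-\zeta$ times its current value. If there is none, stop.

The integer $\Phi$ never increases and falls geometrically with each move, so the running time is polynomial. From now on, $F$ denotes the output. It gives a nearest solution with quota $b$. With $\Delta=\zeta\Phi(F)$, every move to a set $F'$ satisfies
$$\Phi(F')-\Phi(F)\ge-\Delta.\tag{1}$$
Each $N_i$ contains a client at distance at least $r_i$ from $i$. Hence $\Phi(F)\le(1+2t)\Gamma(F)\le2n\Gamma(F)$, and
$$n\Delta\le\tfrac{\epsilon}{3}\Gamma(F).\tag{2}$$

### 3.2 Phase II: a first comparison

Let $(O,\phi^*)$ be an optimal feasible solution, which need not be nearest. Write $c_j^*=d(j,\phi^*(j))$. For $o\in O$, let $C_o$ be its set of clients, and put
$$D_o=\sum_{j\in C_o}c^*_j,\qquad G_o=\sum_{j\in C_o}\big(d(j,F)-c_j^*\big).$$
Then $\Gamma(F)=\mathrm{OPT}+\sum_oG_o$. At most $t$ clients are closer to $o$ than $r_o$, so
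$$D_o\ge(|C_o|-t)r_o\ge mr_o,\qquad f_o=\lambda mr_o\le\lambda D_o.\tag{3}$$

Opening $o$ changes $\Phi$ by at most $f_o-G_o$. If $|F|<k$, this is a move, and so $G_o\le f_o+\Delta$. If $k=1$, replacing $F$ by $O$ gives the same inequality. In both cases,
$$\Gamma(F)\le\rho\,\mathrm{OPT}+n\Delta.\tag{4}$$
This covers $k>n/b$, because $|F|\le n/b$.

Until Subsection 3.5, assume $|F|=k\ge2$. Put
$$\mu=\max\Big\{0,\ \min_{i\in F}\big(\Phi(F\setminus\{i\})-\Phi(F)\big)\Big\}.$$
For every $o\in O$,
$$G_o\le f_o+\mu+\Delta.\tag{5}$$
Indeed, if $o\in F$, then $G_o\le0$. Otherwise, open $o$, close a minimizing $i$, and apply (1). The presence of $o$ can only lower the cost of closing $i$.

As in the analysis of local search for $k$-median [16, 17], let $\pi(o)$ be a facility of $F$ nearest to $o$. For each client $j$ and each $i\in F$,
$$d\big(j,\pi(\phi^*(j))\big)\le c_j^*+d(\phi^*(j),i)\le d(j,i)+2c_j^*.\tag{6}$$
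Call $i\in F$ *free* if $i\notin\pi(O)$. There are at least $|O|-|\pi(O)|$ free facilities.

**Lemma 4.** $\Gamma(F)\le(\rho+2+2/p)\mathrm{OPT}+n\Delta$.

*Proof.* Let $w_i=\sum_{j\in N_i}c_j^*$. By (6), $\mu\le2w_i$ for every free $i$. For each $i\in\pi(O)$, let $P=\pi^{-1}(i)$, and form a set $A$ from $i$ and $|P|-1$ free facilities. These sets $A$ can be chosen disjoint.

If $|P|\le p$, replace $A$ by $P$. Send $C_o$ to $o$ for each $o\in P$, and reroute the other clients of $A$ by (6). Then (1) gives
$$\sum_{o\in P}(G_o-f_o)\le2\sum_{i'\in A}w_{i'}+\Delta.$$
If $|P|>p$, use (5) and average the bound on $\mu$ over the free members of $A$. The same sum is then at most $2(1+1/p)\sum_{i'\in A}w_{i'}+|P|\Delta$. Adding over all $P$ and using (3) proves the lemma. ∎

### 3.3 Phase III: isolating the clients that cannot be charged

Assume in this phase and the next that $\lambda\ge34$. Rerouting a client $j$ adds up to $2c_j^*$. We can afford this unless the allowance $\lambda D_o$ of its cluster is nearly used up. We show that the clients for which we cannot afford it form a large group at only a few facilities of $F$.

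We classify the facilities $o\in O$ as follows.

- $o$ is *private* if $\pi^{-1}(\pi(o))=\{o\}$, and *shared* otherwise.
- $o$ is *critical* if $\min\{G_o,f_o\}>(\lambda-11)D_o$.
- $o$ is *rich* if it is critical and private, and $f_{\pi(o)}\ge22D_o$.

The number of shared facilities is at most $2(|O|-|\pi(O)|)$, and hence at most twice the number of free ones.

Let $X_o$ consist of the $m$ clients of $C_o$ farthest from $o$. Each has $c_j^*\ge r_o$. Given a set $S$ of critical facilities, put $X=\bigcup_{o\in S}X_o$. Call $i\in F$ *heavy* if $|N_i\cap X|>t/2$, and *light* otherwise.

Initially, let $S$ contain all critical facilities that are not rich. While some rich $o\notin S$ has $\pi(o)$ heavy, add $o$ to $S$. Fix the final $S$ and $X$. A heavy facility stays heavy during this process, so **a rich $o$ lies in $S$ exactly when $\pi(o)$ is heavy**.

Define
$$q_j=\begin{cases}c_j^*-r_{\phi^*(j)},&j\in X,\\ c_j^*,&j\notin X,\end{cases}\qquad\beta_o=\begin{cases}f_o,&o\in S,\\(\lambda-11)D_o,&o\notin S,\end{cases}$$
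and put $Q_i=\sum_{j\in N_i}q_j$. All $q_j$ are nonnegative. For $o\in S$, we have $f_o+11(D_o-mr_o)\le\lambda D_o$ by (3). Therefore
$$\sum_{o\in O}\beta_o+11\sum_{i\in F}Q_i\le\lambda\,\mathrm{OPT}.\tag{7}$$

**Lemma 5.** Let $i$ be light, let $F'\supseteq F\setminus\{i\}$, and put $\ell=d(i,F')$. Let $Y$ be a set of clients such that $d(j,F')\le d(j,i)+2c_j^*$ for all $j\notin Y$. If $Y=\emptyset$, then $t\ell\le f_i+4Q_i$. If $|Y\cap T_i|\le t/4$, then $t\ell\le f_i+8Q_i$.

*Proof.* Both claims are immediate if $\ell\le2r_i$. Otherwise, every client of $T_i$ is strictly closer to $i$ than to the rest of $F$, so $T_i\subseteq N_i$. Since $i$ is light, $T_i\setminus(X\cup Y)$ has at least $t/2$ clients in the first case and at least $t/4$ in the second. Each such client satisfies
$$\ell\le d(i,j)+d(j,F')\le2r_i+2q_j.$$
Summing $\ell-2r_i\le2q_j$ over these clients gives the claims. ∎

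**Lemma 6.** Let $i$ be light.

- (a) If $i$ is free, then $\mu\le4Q_i$.
- (b) If $i=\pi(o)$ with $o$ private, then $G_o-f_o\le4Q_i-f_i/2+\Delta$.
- (c) If $i=\pi(o)$ with $o$ private and $o\in S$, then $\mu\le f_i+18Q_i$.

*Proof.* For (a), close $i$. For (b), replace $i$ by $o$ and send $C_o$ to $o$, which contributes at most $f_o-G_o$. In both cases, (6) shows that Lemma 5 applies with $Y=\emptyset$.

Among the remaining clients of $N_i$, each one outside $X$ pays at most $2q_j$ more. At most $t/2$ lie in $X$, and each of these pays at most $\ell$ more. Closing $i$ saves $f_i$. Together these changes are at most
$$2Q_i+t\ell/2-f_i\le4Q_i-f_i/2.$$
This gives (a), and with (1) it gives (b).

For (c), $o$ is critical. It is not rich, because $o\in S$ and $i$ is light. Thus
$$\min\{G_o,f_o\}>23D_o,\qquad f_i<22D_o.$$
In particular, $r_o>0$ and $D_o>0$. By (3), $(|C_o|-t)r_o\le D_o<2tr_o/23$, so $|C_o|<1.1t$. The triangle inequality gives $G_o\le|C_o|\,d(o,i)$. Hence
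$$d(o,i)>20D_o/t,\qquad r_i=f_i/(2t)<11D_o/t.$$
Every client of $T_i\cap C_o$ therefore has $c_j^*>9D_o/t$, and so $|T_i\cap C_o|<t/9$.

Apply Lemma 5 with $F'=F\setminus\{i\}$ and $Y=C_o$. When $i$ closes, at most $2t$ of its clients lie in $C_o\cup X$, and each pays at most $\ell$ more. Every other client of $N_i$ pays at most $2q_j$ more. The change in $\Phi$ is at most
$$2t\ell+2Q_i-f_i\le f_i+18Q_i.$$
This proves (c). ∎

### 3.4 Phase IV: counting

**Lemma 7.** If $\lambda\ge34$, then (4) holds.

*Proof.* Partition $O$ into three sets, writing $i=\pi(o)$.

The set $O_1$ contains the shared facilities, and the private ones with $i$ heavy. Each member lies in $S$ or is not critical, so $\beta_o\ge\min\{G_o,f_o\}$. By (5),
$$G_o-\beta_o\le\mu+\Delta.\tag{8}$$

The set $O_2$ contains the private $o\in S$ with $i$ light. By Lemma 6(b),
$$G_o-\beta_o\le4Q_i-f_i/2+\Delta.\tag{9}$$

The set $O_3$ contains the private $o\notin S$ with $i$ light. If such an $o$ is not critical, then $\beta_o\ge\min\{G_o,f_o\}$. Otherwise it is rich, and $f_o-f_i/2\le(\lambda-11)D_o=\beta_o$. In either case, Lemma 6(b) gives
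$$G_o-\beta_o\le4Q_i+\Delta.\tag{10}$$

It remains to bound $|O_1|\mu$. Let $F^\circ$ be the set of light free facilities, and let $h$ be the number of heavy facilities. Each private member of $O_1$ has its own heavy facility, which is not free. With the bound on shared facilities, this gives
$$|O_1|\le2|F^\circ|+2h.$$
Also, $ht/2\le|X|=m|S|$ and $S\subseteq O_1\cup O_2$, so
$$h\le\frac{4|S|}{\lambda}\le\frac2{17}\big(|O_1|+|O_2|\big).$$
Combining these bounds gives $13|O_1|\le34|F^\circ|+4|O_2|$. By Lemma 6(a) and (c),
$$|O_1|\mu\le\frac{136}{13}\sum_{i\in F^\circ}Q_i+\frac4{13}\sum_{i\in\pi(O_2)}(f_i+18Q_i).\tag{11}$$

Add (8)–(10) over $O$ and substitute (11). The sets $F^\circ$, $\pi(O_2)$ and $\pi(O_3)$ are disjoint. On them, $Q_i$ has coefficient $136/13$, $4+72/13$ and $4$, respectively, and all three are below 11. Each $f_i$ that appears has coefficient $4/13-1/2<0$. Hence
$$\sum_{o\in O}(G_o-\beta_o)\le11\sum_{i\in F}Q_i+n\Delta.$$
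By (7), $\sum_oG_o\le\lambda\,\mathrm{OPT}+n\Delta$, which is (4). ∎

### 3.5 Combining the bounds

*Proof of Theorem 2.* We have $2/p\le\frac\epsilon3(\rho+2)$ and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. So (2), together with (4) or Lemma 4, gives the ratio $(1+\epsilon)(\rho+2)$. If $k>n/b$ or $\rho\ge35$, then (4) holds by Subsection 3.2 or Lemma 7, and (2) gives the ratio $(1+\epsilon)\rho$. ∎

*Proof of Corollary 1.* The best feasible nearest solution costs at least OPT, so Theorem 2 also applies against it.

For part 1, take $b=\lceil\alpha B\rceil$. Then $\rho<\frac{1+\alpha}{1-\alpha}$, and $\rho$ tends to this value as $B$ grows. Theorem 1 with a large fixed $B$ gives the lower bound. Theorem 2 gives the general upper bound, and the exact one when there is no bound $k$. If $\alpha\ge0.95$, then either $\rho\ge35$ or $\rho+2<37<\frac{1+\alpha}{1-\alpha}$, so the exact bound holds for every $B$.

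For part 2, take $b=B$. Then $\rho=2B-1$, which is at least 35 when $B\ge18$. ∎

## 4 Conclusion

With nearest assignment, the factor $\frac{1+\alpha}{1-\alpha}$ in the bi-criteria step for LBK cannot be improved unless P = NP, and it is the exact threshold for $\alpha\ge0.95$. We have not optimized the constant 0.95. Some restriction is necessary, since for $\alpha<1/(e+1)$ the hardness factor $1+2/e$ of $k$-median is larger. With a bound $k$, the exact threshold for smaller $\alpha$, including $\alpha=2/3$, remains open.
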